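# Memory Bounds for the Minimisation of Images via Sequential Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimisation modulo CoPa-bisimilarity can reduce a digital image to a handful of points before spatial model checking starts. We ask how much memory this takes when a square image of $N$ pixels is read row by row, possibly several times, and its minimal model is known to have at most $k$ points, for fixed $k$. For 8-adjacency, three colours and $k\ge 17$, one pass requires $\Omega(N)$ bits and $p$ passes require $\Omega(N^{3/4}/(p\sqrt{\log N}))$ bits, even with randomisation. The exponent $3/4$ is optimal: a deterministic algorithm with $2k+1$ passes uses $O(N^{3/4})$ bits. That number of passes is optimal up to a constant factor, since with up to $k$ colours and at most $(k-22)/36$ passes, $\Omega(N/\log N)$ bits are required. Diagonal adjacency is essential for these lower bounds. For 4-adjacency, one pass and $O(\sqrt N\log N)$ bits suffice.

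## 1. Introduction

A spatial model checker takes an image and a formula, and finds the pixels at which the formula holds. For the reachability logic ICRL, the image can first be replaced by its minimal model modulo CoPa-bisimilarity. Ciancia, Groote, Latella, Massink and de Vink [CGL+26] compute this model by encoding the image as a labelled transition system and minimising the latter modulo branching bisimilarity.

Their experiments show a large gap between the size of the result and the storage used to obtain it. A maze of $8192\times 8192$ pixels has a minimal model with 7 points, but its encoding occupies 13.63 GB. The authors propose to integrate the stages of their toolchain and to improve the representation of the models. This paper studies how far such improvements can go.

Images are commonly decoded one row at a time, and connected components can be tracked during such a scan with a few rows of memory. One may therefore hope to minimise an image on the fly with about $\sqrt N$ memory, where $N$ is the number of pixels, at least when the minimal model is small. We show that this is possible for 4-adjacency, but impossible for the 8-adjacency used in [CGL+26].

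The table lists the results. They concern square images with at most $k$ colours whose minimal model has at most $k$ points, for fixed $k$. The input is read-only and every pass runs from top to bottom.

| Adjacency | Passes | Memory in bits | Condition | Theorem |
|---|---|---|---|---|
| 8 | $1$ | $\Omega(N)$ | $k\ge17$ | 5.4 |
| 8 | $p$ | $\Omega(N/\log N)$ | $k\ge 36p+22$ | 5.4 |
| 8 | $p$ | $\Omega(N^{3/4}/(p\sqrt{\log N}))$ | $k\ge17$ | 5.3 |
| 8 | $2k+1$ | $O(N^{3/4})$ | | 6.2 |
| 4 | $1$ | $O(\sqrt N\log N)$ | | 6.4 |

**Theoretical contribution.** The main result is the lower bound with exponent $3/4$. It is unconditional and holds for randomised algorithms with unlimited running time. It rests on an encoding of many independent table look-ups in one three-colour image. The image contains all the tables, yet its minimal model has at most 17 points whatever their contents. For comparison, the Pac-Man scene of [CGL+26] has 35.

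**Algorithmic contribution.** We give a minimisation algorithm that meets the lower bound up to a factor $O(\sqrt{\log N})$, for every fixed $k\ge 17$. It also reports the class of every pixel, which is needed to display model checking results. A second algorithm computes the minimal model for 4-adjacency in a single pass.

**Related work.** CoPa-bisimilarity and its logical characterisation are studied in [CLMV23]. The lower bounds for bisimilarity in [BBG17, GMV23] concern the running time of partition refinement algorithms. We know of no earlier pass–memory bounds for the minimisation of images.

The closest lower bounds are those for well-parenthesised words [MMN14, CCKM13, JN14]. Section 5 follows their idea that a query can influence the treatment of an earlier table only through the memory carried from one pass to the next. For $t$ successive tables of $m$ bits, those arguments give $\Omega(\min(m,t)/p)$, which for an image is at most the length of a row. We gain a factor $g$ by placing $g$ tables side by side at each stage. Lemma 5.1 is a variant of known trade-offs for a single look-up [JRS09, Pat11, CCKM13, JN14], proved with the method of [BJKS04].

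Raster scans for connected components go back to [RP66], and boundary summaries of parts of a grid are standard, see e.g. [Hav12]. For 4-adjacency we use a result on sparse graphs from [DDF+16]. Related bounds on numbers of types appear in [PST18].

Section 2 fixes the model of computation, and Section 3 describes CoPa-bisimilarity in terms of regions. Section 4 presents the encodings. Section 5 proves the lower bounds and Section 6 gives the algorithms.

## 2. Preliminaries

We write $[m]$ for $\{1,\dots,m\}$. An *image* is a rectangular array of pixels, each having one colour. Two pixels are *adjacent* if they share a side or a corner (8-adjacency). Only in Section 6.2 do we require a shared side (4-adjacency). An image is a symmetric closure model: the colours are the atomic propositions, and the closure of a set adds the adjacent pixels.

On symmetric models the two modalities of ICRL coincide, so formulas are given by
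$$\Phi ::= c \mid \neg\Phi \mid \Phi_1\wedge\dots\wedge\Phi_j \mid \zeta\,\Phi_1[\Phi_2],$$
where $c$ is a colour. A pixel $x$ satisfies $\zeta\,\Phi_1[\Phi_2]$ if there is a path $x=x_0,\dots,x_j$, with $j\ge0$, such that $x_j$ satisfies $\Phi_1$ and all earlier pixels satisfy $\Phi_2$.

We need three facts from [CGL+26, Section 3]. The first may serve as a definition.

- **(F1)** Two pixels are CoPa-bisimilar iff they satisfy the same formulas.
- **(F2)** Let $B$ be a symmetric relation between pixels of equal colour. Suppose that whenever $x\,B\,y$ and $x'$ is adjacent to $x$, there is a path $y=y_0,\dots,y_j$ with $y_j\,B\,x'$ and $y_i\,B\,x$ for $i<j$. Then pixels related by $B$ are CoPa-bisimilar.
- **(F3)** The *minimal model* has the equivalence classes as its points, two classes being adjacent if they contain adjacent pixels. A pixel and its class satisfy the same formulas.

**Definition 2.1 (Sequential algorithm).** A *$p$-pass algorithm with $s$ bits* reads its input $p$ times in the same order and has a memory state of $s$ bits. An image is read row by row, from top to bottom. A randomised algorithm must be correct with probability at least $2/3$ on every admissible input.

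In the lower bounds, a state update may depend arbitrarily on the current state, the item read, its position, the pass number, the input size and a random string that is not charged to the memory. The output depends on the final state and the random string. In the upper bounds, all working storage is counted.

**Definition 2.2 (Bounded minimisation).** An input of $\mathrm{MIN}_k$ is an $n\times n$ image with colours in $[k]$ whose minimal model has at most $k$ points. The output is that model, up to isomorphism. We put $N=n^2$.

We use two results on public-coin communication protocols with error at most $1/3$.

**Theorem 2.3.**

1. [KNR99] Alice holds $x\in\{0,1\}^m$ and Bob holds $y\in[m]$. If Bob determines $x[y]$ from a single message of Alice, that message needs $\Omega(m)$ bits.
2. [MYZ24, Corollary 1.3], improving [NW93]. Alice holds $f_A:[m]\to[m]$ and Bob holds $f_B:[m]\to[m]$. Put $f_i=f_A$ for odd $i$ and $f_i=f_B$ for even $i$. Let $v_0=1$ and $v_i=f_i(v_{i-1})$. A protocol for $v_r \bmod 2$ with $r-1$ messages, starting with Alice, needs $\Omega(m/r)$ bits.

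## 3. CoPa-Bisimilarity for Images

This section applies to both kinds of adjacency.

**Definition 3.1 (Regions and types).** A *region* is a maximal connected set of pixels of one colour. The *region graph* has the regions as coloured vertices, with an edge between distinct regions that contain adjacent pixels.

A partition of a coloured graph is *stable* if vertices in one block have the same colour and have neighbours in the same blocks. The *types* of a vertex $v$ are
$$\mathrm{tp}_0(v)=\text{the colour of }v,\qquad \mathrm{tp}_{i+1}(v)=\big(\mathrm{tp}_i(v),\ \{\mathrm{tp}_i(w): w\text{ adjacent to }v\}\big).$$

For a colour $c$ and a formula $\Phi$ that fails on all pixels of colour $c$, put
$$\mathrm{touch}(c,\Phi)=c\wedge\zeta\,\Phi[c].$$
This formula holds exactly on the regions of colour $c$ that are adjacent to a pixel satisfying $\Phi$.

**Lemma 3.2.**

1. Pixels whose regions lie in one block of a stable partition are CoPa-bisimilar.
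2. Suppose that the minimal model has at most $k$ points. Then each $\mathrm{tp}_i$ takes at most $k$ values, and two pixels are CoPa-bisimilar iff their regions have the same $\mathrm{tp}_{k-1}$. The set of values of $\mathrm{tp}_k$ determines the minimal model.

*Proof.* (1) We apply (F2). Let the regions of $x$ and $y$ lie in one block, and let $x'$ be adjacent to $x$. If $x'$ lies in the region of $x$, take the path consisting of $y$ alone. Otherwise the region of $y$ has a neighbour in the block of $x'$. Walk inside the region of $y$ and then step into that neighbour.

(2) By induction, the pixels with a given value of $\mathrm{tp}_i$ are defined by a formula. Indeed, each value of $\mathrm{tp}_{i+1}$ is defined by a conjunction of a formula for $\mathrm{tp}_i$ with possibly negated formulas $\mathrm{touch}(c,\Phi)$, where $\Phi$ defines a value of $\mathrm{tp}_i$ of a colour other than $c$. By (F1), bisimilar pixels have equal types, so each $\mathrm{tp}_i$ takes at most $k$ values.

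The partitions given by $\mathrm{tp}_0,\dots,\mathrm{tp}_k$ are successively finer, so two consecutive ones coincide. That partition is stable and does not change afterwards. By (1) it is CoPa-bisimilarity. Finally, a value of $\mathrm{tp}_k$ lists a class, its colour and its adjacent classes. ∎

For an image with two colours, the partition by colour is already stable. Three colours are therefore the fewest for which minimisation can be difficult.

## 4. From Tables to Images

Our images are assembled from $5\times5$ tiles. Besides the blank tile, which is white, there are two tiles.

```
   crossing        terminal

   . . . R .       . . . R .
   . B B R .       . R R R .
   . B * R B       . R * R .
   B B B B R       . R R R .
   . . . . R       . . . . .
```

Here `.` is white, `R` is red and `B` is blue. In a *punctured* tile the pixel `*` is white. Otherwise it is blue in a crossing and red in a terminal.

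**Definition 4.1 (Panel).** A *panel* is a rectangular array of crossings with one row of terminals below it. A *panel image* is an array of equally sized panels, separated and surrounded by rows and columns of blank tiles. The white margin may be enlarged arbitrarily.

**Lemma 4.2.** The regions of a panel image are:

- one white *background*;
- a red *wire* for each column of each panel;
- a blue *bar* for each row of crossings of each panel;
- a white *contact* for each punctured crossing, adjacent exactly to its wire and its bar;
- a white *mark* for each punctured terminal, adjacent exactly to its wire.

The background is adjacent to all wires and bars. A wire and a bar are adjacent iff they belong to the same panel.

*Proof.* Within a tile, the red pixels are connected and so are the blue ones. The lowest red pixel of a crossing is diagonally adjacent to the top red pixel of the tile below. Its rightmost blue pixel is diagonally adjacent to the leftmost blue pixel of the next crossing. There are no other red–red or blue–blue adjacencies between tiles. The neighbours of the punctures, and the adjacency of wires and bars, can be read off from the tiles.

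It remains to connect the other white pixels. The top pixel row of any row of tiles is white, except for the fourth pixel of each non-blank tile. The pixel above each exception is white and gives a diagonal bypass. Hence the white pixels of this row are connected to the left margin. Every other white pixel, apart from the punctures, is connected to the top row of its own tile or of the tile below. ∎

The background being a single region is what keeps the minimal model small. If the bars cut it into cells, formulas could count the bars along a wire.

For $\ell\ge2$, let $S_1,S_2,\dots$ be distinct $\ell$-element subsets of $[2\ell-1]$. There are at least $2^{\ell-1}$ of them, and for $j\ne j'$,
$$S_j\cap S_{j'}\neq\emptyset\qquad\text{and}\qquad S_j\setminus S_{j'}\ne\emptyset. \tag{4.1}$$

### 4.1. Image encoding of look-ups

**Definition 4.3 (Look-up panel).** Let $2\le h\le2^{\ell-1}$. Let $x$ be an $h\times q$ table of bits and let $y=(j^*,u^*)$ be a position in it. The panel for $(x,y)$ has address wires $a_i$ and guard wires $a'_i$ for $i\in[2\ell-1]$, data wires $e_u$ for $u\in[q]$, and bars $b_0,\dots,b_h$.

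1. The bar $b_0$ has a contact with every wire.
2. For $j\in[h]$, the bar $b_j$ has contacts with $a_i$ and $a'_i$ for $i\in S_j$, and with $e_u$ when $x[j,u]=0$.
3. The marked wires are $e_{u^*}$ and the $a_i$ with $i\notin S_{j^*}$.

A bar is *free* if it has no contact with a marked wire.

Note that the crossings depend only on $x$ and the terminals only on $y$.

**Example 4.4.** Take $S_1=\{1,2\}$ and $S_2=\{1,3\}$. Let $x$ have rows $(1,0)$ and $(0,1)$, and let $y=(1,1)$. The punctures are shown below. The bar $b_1$ is free.

| | $a_1$ | $a_2$ | $a_3$ | $a'_1$ | $a'_2$ | $a'_3$ | $e_1$ | $e_2$ |
|---|---|---|---|---|---|---|---|---|
| $b_0$ | • | • | • | • | • | • | • | • |
| $b_1$ | • | • | | • | • | | | • |
| $b_2$ | • | | • | • | | • | • | |
| marks | | | • | | | | • | |

Define the formulas
$$\begin{aligned}
\Phi_1&=\mathit{white}\wedge\neg\zeta\,\mathit{blue}[\mathit{white}], &\qquad \Phi_2&=\mathit{red}\wedge\neg\zeta\,\Phi_1[\mathit{red}],\\
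\Phi_3&=\mathit{white}\wedge\neg\zeta\,\Phi_2[\mathit{white}], & \Phi_4&=\mathit{blue}\wedge\neg\zeta\,\Phi_3[\mathit{blue}].
\end{aligned}$$

**Theorem 4.5.** The minimal model of an image of look-up panels has at most 17 points. The formula $\Phi_4$ holds at some pixel iff $x[y]=1$ in some panel.

*Proof.* By Lemma 4.2, $\Phi_1$ defines the marks and $\Phi_2$ the unmarked wires. The background is adjacent to the guard wires, which are unmarked. So $\Phi_3$ defines the marks together with the contacts on marked wires, and $\Phi_4$ defines the free bars.

The bar $b_0$ is not free. By (4.1), neither is $b_j$ for $j\in[h]\setminus\{j^*\}$. The bar $b_{j^*}$ is free iff it has no contact with $e_{u^*}$, that is, iff $x[y]=1$. This proves the second claim.

For the first claim we construct a stable partition. The background forms one block. The other regions are grouped across panels as follows.

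*Panels with $x[y]=0$.* We use six blocks: marks, marked wires, unmarked wires, bars, contacts on marked wires, and contacts on unmarked wires. Every wire has a contact, thanks to $b_0$. Every bar has contacts of both kinds, since it is not free and has a contact with a guard wire.

*Panels with $x[y]=1$.* Call a wire *hit* if it has a contact with the free bar, and *plain* if it is neither hit nor marked. We use ten further blocks:

- marks;
- marked wires, hit wires and plain wires;
- free bars and non-free bars;
- contacts on free bars;
- contacts on non-free bars, with one block for each of the three kinds of wire.

Every wire has a contact with the non-free bar $b_0$, and exactly the hit wires have a contact with the free bar. Every non-free bar has contacts with all three kinds of wire. For $b_j$ with $j\in[h]\setminus\{j^*\}$, this follows from (4.1): the guard wires indexed by $S_j\cap S_{j^*}$ are hit, and those indexed by $S_j\setminus S_{j^*}$ are plain. As $h\ge2$, all three kinds occur, so it also holds for $b_0$.

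In both cases, every panel contains all the kinds of wires and bars listed for it. Each of its wires is adjacent to each of its bars, and all of them are adjacent to the background. The partition is therefore stable. It has at most $1+6+10$ blocks, and Lemma 3.2(1) applies. ∎

### 4.2. Image encoding of pointer chains

The second encoding uses a long, narrow panel, which is then folded into a square. We use the notation of Theorem 2.3(2).

**Theorem 4.6.** Fix $r\ge1$. For large $n$ there is $m=\Omega(n^2/\log n)$ such that any $f_A,f_B:[m]\to[m]$ can be encoded as an $n\times n$ image with the following properties.

1. The rows above a fixed horizontal line depend only on $f_A$, and the other rows only on $f_B$.
2. The image is an input of $\mathrm{MIN}_{18r+4}$.
3. The minimal model determines $v_r\bmod 2$.

*Proof.* Put $\ell=\lceil2\log_2n\rceil+1$, so that sets $S_1,\dots,S_m$ exist for every $m\le n^2$.

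*The panel.* The wires form bundles $0,\dots,r$. For $i<r$, bundle $i$ has $2\ell-1$ wires, and $S_v^i$ is its subset indexed by $S_v$. Bundle $r$ has two wires, numbered 0 and 1, and $S^r_v=\{v\bmod2\}$. The wires in $S^i_{v_i}$ are *active* and the others are *idle*. We mark the idle wires of bundle 0. These do not depend on the input, since $v_0=1$.

For each $i\in[r]$, layer $i$ consists of the following bars:

- for each $v\in[m]$, a table bar with contacts on $S^{i-1}_v$ and $S^i_{f_i(v)}$;
- for each wire of bundle $i$, a padding bar with contacts on that wire and on all of bundle $i-1$;
- a padding bar with contacts on all of bundles $i-1$ and $i$.

The odd layers are placed above the even layers. We give a separate non-white colour to each layer, to each bundle $i<r$, and to each wire of bundle $r$. This uses $2r+3$ colours in all and does not change the regions.

*A stable partition.* In layer $i$, call the table bar for $v_{i-1}$ *selected*. Its contacts are exactly on the active wires of bundles $i-1$ and $i$. By (4.1), every other bar of the layer has contacts on both active and idle wires of bundle $i-1$. Divide these other bars into three kinds, according to whether their contacts in bundle $i$ are all on active wires, all on idle wires, or on both.

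Group the bars by layer and kind, with the selected bar as a fourth kind. Group the wires by bundle and activity. Group the contacts by the blocks of their bar and their wire. The marks form one block, and so does the background.

By construction, bars in one block have contacts in the same blocks. For the wires, consider their contacts with layer $i$. Thanks to the padding bars, every wire of bundle $i-1$ has contacts with all three unselected kinds. Likewise, every wire of bundle $i$ has contacts with both unselected kinds that its activity allows. In either bundle, a wire has a contact with the selected bar iff it is active. By Lemma 4.2, the partition is stable.

Each layer contributes 4 blocks of bars and $2+3+3+4=12$ blocks of contacts. The total is $16r+2(r+1)+2=18r+4$.

*Reading the answer.* The background is the only white region adjacent to both colours of bundle $r$. The marks are the white regions adjacent to no bar. Using $\mathrm{touch}$, we can therefore define the contacts and the idle wires of bundle 0.

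Inductively, the selected bar of layer $i$ is the bar of that layer without a contact on an idle wire of bundle $i-1$. The active wires of bundle $i$ are those having a contact with it. So a formula depending only on $r$ holds somewhere iff wire 1 of bundle $r$ is active. By (F3), the minimal model determines $v_r\bmod2$.

*Folding.* With its blank border, the panel is a ribbon of width $w=O(\log n)$ and length $O(m+\log n)$. Repeating a pixel row does not change the region graph.

Between two copies of a row $(c_0,\dots,c_{w-1})$ we may also insert a right-angle bend. This is the $w\times w$ block with colour $c_{\max(i,j)}$ at position $(i,j)$, for $0\le i,j<w$. Its top row and left column both equal the given row. Each entry of the row becomes a connected L-shape that touches only the L-shapes of its neighbours, so the region graph is again unchanged. Indexing the row from its other end gives a bend in the other direction.

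Lay out the ribbon in horizontal bands of height $w$, running alternately right and left, with two bends at each turn. Colour the rest of the square white. Away from the turns, bands touch only along the white border of the ribbon, so the region graph is preserved.

Any $\lfloor n/2w\rfloor$ bands accommodate a length $\Omega(n^2/w)$. For a suitable $m=\Omega(n^2/\log n)$, the odd layers thus fit in the first $\lfloor n/2w\rfloor$ bands and the remainder in the next $\lfloor n/2w\rfloor$. Fill up the first group of bands by repeating the top pixel row of the first even layer, which does not depend on the input. This gives (1). ∎

## 5. Lower Bounds for Minimisation

An algorithm sees each table before it sees the position to be looked up. It can remember the table until the position arrives, or remember something about the position until the next pass. We show that it has to pay for one of the two.

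Entropy and mutual information are measured in nats. For distributions on a finite set, put $\Delta(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use these standard facts:

- $\Delta$ is a metric and is at least the total variation distance.
- $\Delta^2$ is jointly convex and is at most the Kullback–Leibler divergence.
- If $U_1,\dots,U_g$ are independent, then $\sum_jI(U_j;T)\le I(U_1,\dots,U_g;T)$. The same holds under conditioning.

For $m\ge2$, let $\mu$ be the distribution of $(X,Y)$ in which $Y$ is uniform in $[m]$ and $X$ is uniform in $\{0,1\}^m$ subject to $X[Y]=0$.

**Lemma 5.1.** For $x\in\{0,1\}^m$ and $y\in[m]$, let $P_{x,y}$ be distributions of the form
$$P_{x,y}(\tau)=\alpha(\tau,x)\,\beta(\tau,y),\qquad \alpha,\beta\ge0.$$
Suppose that some fixed event has probability at least $2/3$ under $P_{x,y}$ when $x[y]=1$, and at most $1/3$ otherwise. If $(X,Y)\sim\mu$ and $T\sim P_{X,Y}$, then
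$$\frac{I(X;T\mid Y)}{m-1}+I(Y;T\mid X)\ \ge\ \frac1{144}.$$

*Proof.* Fix distinct $y,y'$. For $b\in\{0,1\}$ and $z\in\{y,y'\}$, let $P^{b,z}$ be the average of $P_{x,z}$ over all $x$ with $x[y]=0$ and $x[y']=b$. Averaging over $x$ preserves the product form, so $P^{0,y}P^{1,y'}=P^{1,y}P^{0,y'}$ pointwise. Hence
$$\tfrac13\le\Delta(P^{0,y},P^{1,y'})=\Delta(P^{1,y},P^{0,y'})\le\Delta(P^{1,y},P^{0,y})+\Delta(P^{0,y},P^{0,y'}).\tag{5.1}$$
We bound the mean squares of the last two terms, for a uniformly random pair of distinct $y,y'$.

For the first term, let $\bar P=(P^{0,y}+P^{1,y})/2$. Then
$$I(X[y'];T\mid Y=y)\ge\tfrac12\Delta(P^{0,y},\bar P)^2+\tfrac12\Delta(P^{1,y},\bar P)^2\ge\tfrac14\Delta(P^{1,y},P^{0,y})^2.$$
Given $Y=y$, the $m-1$ bits $X[y']$ are independent. It follows that
$$\mathbb E\,\Delta(P^{1,y},P^{0,y})^2\le \frac{4\,I(X;T\mid Y)}{m-1}.$$

For the second term, choose $x$ uniformly subject to $x[y]=x[y']=0$. Let $Q_x$ be the law of $T$ given $X=x$. The pair $(x,y)$ can be obtained by sampling from $\mu$, choosing $y'\neq y$, and conditioning on the event $x[y']=0$, which has probability $1/2$. Its law is therefore at most $2\mu$ pointwise, and
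$$\mathbb E\,\Delta(P_{x,y},Q_x)^2\le2\,\mathbb E_\mu\,\mathrm{KL}(P_{X,Y}\,\|\,Q_X)=2\,I(Y;T\mid X).$$
The same holds for $(x,y')$ by symmetry. Convexity and the triangle inequality give
$$\mathbb E\,\Delta(P^{0,y},P^{0,y'})^2\le\mathbb E\,\Delta(P_{x,y},P_{x,y'})^2\le8\,I(Y;T\mid X).$$

Squaring and averaging (5.1) now yields $1/9\le 8\,I(X;T\mid Y)/(m-1)+16\,I(Y;T\mid X)$, which implies the claim. ∎

In the problem $\mathrm{LOOK}(t,g,m)$ we are given tables $X_{ij}\in\{0,1\}^m$ and positions $Y_{ij}\in[m]$, for $i\in[t]$ and $j\in[g]$. Write $X_i=(X_{ij})_j$ and $Y_i=(Y_{ij})_j$. The input is read in the order $X_1,Y_1,\dots,X_t,Y_t$. The question is whether $X_{ij}[Y_{ij}]=1$ for some $i,j$.

**Lemma 5.2.** A randomised $p$-pass algorithm with $s$ bits for $\mathrm{LOOK}(t,g,m)$ satisfies
$$ps\ \ge\ \frac{g\,\min(m-1,t)}{864}.$$

*Proof.* Draw the pairs $(X_{ij},Y_{ij})$ independently from $\mu$. For each pair, toss an independent fair coin and let $D_{ij}$ be $(0,Y_{ij})$ or $(1,X_{ij})$ accordingly. Given $D=(D_{ij})$, one member of each pair is fixed, so all the variables $X_{ij}$ and $Y_{ij}$ are conditionally independent.

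Let $R$ be the random string and put $Z_i=(X_i,Y_i)$. Let $W$ list the $p$ memory states at the ends of the passes. Let $M_i$ list the $p$ states just after $X_i$ is read. Put
$$T_i=(R,Z_{<i},W,M_i).$$

*Information about the tables.* For each $i$,
$$\sum_jI(X_{ij};T_i\mid D)\le I(X_i;T_i\mid D)=I(X_i;W,M_i\mid D,R,Z_{<i})\le2ps.\tag{5.2}$$

*Information about the positions.* Each pass starts in the initial state or in a state listed in $W$. Thus $M_i$ is a function of $(R,Z_{<i},X_i,W)$, and
$$\sum_jI(Y_{ij};T_i\mid D)\le I(Y_i;T_i\mid D)\le I(Y_i;W\mid D,R,Z_{<i},X_i).$$
By the chain rule, the right-hand sides sum over $i$ to at most $H(W)$. Hence
$$\sum_{i,j}I(Y_{ij};T_i\mid D)\le ps.\tag{5.3}$$

*A single look-up.* Fix $i,j$. Let $D'$ be $D$ without $D_{ij}$, and let $T=(D',T_i)$. Let $P_{x,y}$ be the law of $T$ when the pair $(X_{ij},Y_{ij})$ is replaced by an arbitrary $(x,y)$. All other look-ups return 0, so the correct answer is $x[y]$. Since $T$ determines the output, there is an event as required in Lemma 5.1.

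To verify the product form, condition on $(D',R,Z_{<i})$, whose law does not depend on $(x,y)$. The lists $W$ and $M_i$ take prescribed values iff both of the following hold.

1. In each pass, reading $Z_{<i}$ and $X_i$ from the prescribed starting state leads to the state prescribed for $M_i$.
2. In each pass, reading $Y_i$ and $Z_{>i}$ from the state prescribed for $M_i$ leads to the state prescribed for $W$.

The first event depends only on $X_i$ and the second only on $(Y_i,Z_{>i})$. These are independent under the conditioning. The probability is thus a function of $x$ times a function of $y$.

The variable $D'$ and the coin for $(i,j)$ are independent of each other and of the pair $(X_{ij},Y_{ij})$, and the coin does not influence $T$. Therefore
$$I(X_{ij};T_i\mid D)=\tfrac12I(X_{ij};T\mid Y_{ij}),\qquad I(Y_{ij};T_i\mid D)=\tfrac12I(Y_{ij};T\mid X_{ij}).$$
Apply Lemma 5.1 and average over $i,j$, using (5.2) and (5.3). This gives
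$$\frac1{288}\le\frac{2ps}{g(m-1)}+\frac{ps}{gt}\le\frac{3ps}{g\min(m-1,t)}.\qquad∎$$

**Theorem 5.3.** Let $k\ge17$. Every randomised $p$-pass algorithm for $\mathrm{MIN}_k$ needs
$$\Omega\!\left(\frac{N^{3/4}}{p\sqrt{\log N}}\right)$$
bits, even on images with three colours. The same bound holds for deciding whether $\Phi_4$ holds at some pixel of such an image.

*Proof.* Put $L=\lceil\log_2n\rceil$. Use look-up panels with $\ell=L+1$, $q=L$ and $h=\lceil\sqrt{n/L}\,\rceil$. A panel has width $\Theta(L)$ and height $\Theta(h)$, and its table has $m=hq=\Theta(\sqrt{nL})$ bits. An $n\times n$ image has room for $t=\Theta(\sqrt{nL})$ rows of $g=\Theta(n/L)$ panels.

Encode $(X_{ij},Y_{ij})$ in panel $j$ of row $i$. The crossings in that row depend only on $X_i$. They are all read before the terminals, which depend only on $Y_i$. By Theorem 4.5, the image is an input of $\mathrm{MIN}_{17}$, and $\Phi_4$ holds somewhere iff the answer to $\mathrm{LOOK}(t,g,m)$ is positive. By (F3), this can be read off from the minimal model.

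An algorithm for either task thus solves $\mathrm{LOOK}(t,g,m)$ with the same passes and memory. Lemma 5.2 gives
$$ps=\Omega\big((n/L)\sqrt{nL}\big)=\Omega\big(n^{3/2}/\sqrt L\big).\qquad∎$$

When there are few passes, the bound can be raised to almost the size of the image.

**Theorem 5.4.**

1. For $k\ge17$, every randomised one-pass algorithm for $\mathrm{MIN}_k$ needs $\Omega(N)$ bits, even on images with three colours.
2. For fixed $p$ and $k\ge36p+22$, every randomised $p$-pass algorithm for $\mathrm{MIN}_k$ needs $\Omega(N/\log N)$ bits.

*Proof.* (1) Use one look-up panel with $h=q=\lfloor n/10\rfloor$ and $\ell=\lceil\log_2n\rceil+1$. It fits in the image for large $n$. Alice runs the algorithm up to the end of the crossings and sends its state to Bob. He completes the pass and learns $x[y]$ by Theorem 4.5. Theorem 2.3(1) applies with $m=hq=\Theta(N)$.

(2) Apply Theorem 4.6 with $r=2p+1$, so that $18r+4=36p+22$. In each pass, Alice and Bob process their own rows and hand over the memory state. This yields a protocol for $v_r\bmod2$ with $2p=r-1$ messages of $s$ bits. Theorem 2.3(2) gives $2ps=\Omega(m/r)$, where $m=\Omega(N/\log N)$. ∎

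The proof of (1) also limits compositional minimisation. Any summary of the upper part of an image, from which the minimal model can be computed once the lower part is supplied, needs $\Omega(N)$ bits in the worst case. This is so even if the final model is promised to have at most 17 points.

## 6. Minimisation of Digital Images via Sequential Passes

### 6.1. Images with 8-adjacency

We first evaluate formulas while storing their truth values on only $O(\sqrt n)$ rows. The *depth* of a formula is its nesting depth of $\zeta$.

**Lemma 6.1.** A formula with $f$ distinct subformulas and depth $d$ can be evaluated on an $n\times n$ image deterministically, in polynomial time, with $d+1$ passes and $O(fn^{3/2})$ bits besides the formula itself. The last pass reports the truth value at every pixel.

*Proof.* Call the first row, the last row and every $\lceil\sqrt n\,\rceil$-th row a *checkpoint*. A *strip* consists of two consecutive checkpoints and the rows between them. There are $O(\sqrt n)$ strips of $O(n^{3/2})$ pixels, and any two adjacent pixels lie in a common strip. We hold one strip in memory at a time.

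The invariant is that after pass $j$, all subformulas of depth at most $j$ whose main operator is $\zeta$ have been evaluated on the checkpoints.

Consider $\Psi=\zeta\,\Psi_1[\Psi_2]$, and let $U$ be the set of pixels satisfying $\Psi_1$ or $\Psi_2$. Then $\Psi$ holds exactly on the components of $U$ that contain a pixel satisfying $\Psi_1$. Call a component of the part of $U$ inside a strip a *piece*.

A pixel satisfies $\Psi$ iff it lies in a piece that contains either a pixel satisfying $\Psi_1$ or a checkpoint pixel satisfying $\Psi$. Indeed, a witnessing path either stays in the strip or leaves it through such a checkpoint pixel. During pass $j+1$ we can therefore recompute all subformulas of depth at most $j$ on the current strip. This is done by repeatedly marking neighbours, with $O(f)$ bits per pixel.

Now let $\Psi$ have depth $j+1$, so that $U$ is known on the current strip. For the pixels of its two checkpoints, we record which lie in $U$, which lie in a common piece, and which lie in a piece where $\Psi_1$ holds somewhere. At the end of the pass, propagating marks through these records gives $\Psi$ on all checkpoints. This restores the invariant.

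It remains to store a record in $O(n)$ bits. Order the upper checkpoint from left to right, followed by the lower one from right to left. Suppose that $a<b<a'<b'$, where $a,a'$ lie in one piece and $b,b'$ lie in one piece. The two connecting paths, drawn through pixel centres, must meet. They either share a pixel or use the two diagonals of a unit square, whose corners are mutually adjacent. In both cases the pieces coincide.

The partition into pieces is thus non-crossing. It is determined by noting, for each element, whether it is the first and whether it is the last of its block. One record at a time can be decoded with a stack of $O(n\log n)$ bits. All records together take $O(fn^{3/2})$ bits. ∎

**Theorem 6.2.** $\mathrm{MIN}_k$ can be solved deterministically, in polynomial time, with $2k+1$ passes and $O(k^3N^{3/4})$ bits. The last pass can also report the class of every pixel.

*Proof.* We build the formulas for the types from the proof of Lemma 3.2(2), maintaining the invariant of Lemma 6.1. The first pass lists the values of $\mathrm{tp}_0$.

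Suppose that we have formulas for the at most $k$ values of $\mathrm{tp}_i$. One pass evaluates the at most $k^2$ formulas $\mathrm{touch}(c,\Phi)$ on the checkpoints. A second pass evaluates them on each strip and lists the values of $\mathrm{tp}_{i+1}$ that occur.

After $k$ such rounds we know the values of $\mathrm{tp}_k$, and hence the minimal model. Altogether $O(k^3)$ subformulas are used. In the last pass we compute $\mathrm{tp}_{k-1}$ at each pixel, which is its class. ∎

### 6.2. Images with 4-adjacency

Without diagonal adjacency, a wire cannot cross a bar. The region graph is then a contraction of a grid, and hence planar. We use this to keep a small summary of the rows read so far.

For a set $B$ of vertices in a labelled graph, define the *relative types* $\mathrm{tp}^B_i$ as in Definition 3.1, with labels as colours, except that $\mathrm{tp}_i^B(v)=v$ for $v\in B$.

**Lemma 6.3.** Fix $k$ and a finite set of labels. In a planar graph, $\mathrm{tp}^B_k$ takes $O(|B|)$ values for every non-empty $B$.

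*Proof.* The *$k$-projection* of a vertex $v\notin B'$ on a set $B'$ consists of the vertices of $B'$ reachable from $v$ by a path of length at most $k$ that otherwise avoids $B'$. The following holds for every graph class of bounded expansion, and so for planar graphs [DDF+16, Section 2 of the full version]. There is a constant $c$, depending only on the class and on $k$, such that $B$ has a superset $B'$ with these properties:

- $|B'|\le c|B|$;
- every $k$-projection on $B'$ has at most $c$ elements;
- there are at most $c|B|$ distinct $k$-projections on $B'$.

For $v\notin B'$, the type $\mathrm{tp}^{B'}_k(v)$ is a nested set expression of bounded depth, built from labels and from the vertices in the projection of $v$. Each projection allows only boundedly many such expressions. So $\mathrm{tp}_k^{B'}$ takes $O(|B|)$ values. By induction on $i$, equality of $\mathrm{tp}_i^{B'}$ implies equality of $\mathrm{tp}_i^B$. ∎

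**Theorem 6.4.** For 4-adjacency and fixed $k$, $\mathrm{MIN}_k$ can be solved deterministically, in polynomial time, with one pass and $O(\sqrt N\log N)$ bits.

*Proof.* A *sketch* is a coloured graph in which each vertex has a *rank* $\rho(v)\in\{0,\dots,k\}$. The rank is the depth up to which the type of the vertex can be trusted. Let $\mathrm{rt}_0(v)$ be the colour of $v$, and for $1\le i\le\rho(v)$ put
$$\mathrm{rt}_i(v)=\big(\mathrm{rt}_{i-1}(v),\ \{\mathrm{rt}_{i-1}(w): w\text{ adjacent to }v,\ \rho(w)\ge i-1\}\big).$$
The *value* of a sketch is $\{\mathrm{rt}_k(v):\rho(v)=k\}$. For the region graph with all ranks equal to $k$, this is the set of values of $\mathrm{tp}_k$. By Lemma 3.2(2), it suffices to compute that set.

*The algorithm.* We maintain a sketch on an induced subgraph of the region graph of the rows read so far. It contains, with rank $k$, the set $B_0$ of regions meeting the last row read. We also store the region of each pixel of that row.

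To *append* a row, add its pixels with rank $k$, add their edges, contract the edges between equal colours, and update $B_0$.

After each row we *reduce* the sketch, using the pairs (colour, rank) as labels. For $j=0,\dots,k$, obtain $B_{j+1}$ from $B_j$ by adding one representative of each value of $\mathrm{tp}^{B_j}_k$ that occurs outside $B_j$. Then delete the vertices outside $B_{k+1}$. For $v\in B_j\setminus B_{j-1}$ with $j\ge1$, set the new rank to
$$\rho'(v)=\min(\rho(v),\,k+1-j).$$

The sketch is planar and $|B_0|\le n$. By $k+1$ applications of Lemma 6.3, the reduced sketch has $O(n)$ vertices and edges. Equality of relative types can be computed by $k$ rounds of partition refinement. So $O(n\log n)$ bits suffice.

*Correctness.* Consider one reduction. Let $H$ and $H'$ be obtained from the sketch before and after it, by appending all remaining rows without further reductions. It suffices to show that $H$ and $H'$ have the same value.

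Call the vertices of the sketch outside $B_0$ *old*. Appending rows never merges an old vertex with another vertex, and changes its neighbourhood only through mergers involving vertices of $B_0$. Thus $H'$ is an induced subgraph of $H$, and only old vertices are deleted or lose rank.

Let $w\notin B_j$ be old, with representative $w'\in B_{j+1}\setminus B_j$. Before the reduction, $w$ and $w'$ have the same rank and the same neighbours in $B_j$. By induction on $i$, vertices with equal $\mathrm{tp}^{B_j}_i$ have equal $\mathrm{rt}_i$ in $H$, whenever the latter is defined. This applies to $w$ and $w'$.

We claim that $\mathrm{rt}_i(v)$ is the same in $H$ and $H'$ whenever $\rho'(v)\ge i$. This is clear for $i=0$. Let $i\ge1$ and assume the claim for $i-1$. Every neighbour counted for $v$ in $H'$ is then counted in $H$ with the same type.

Conversely, let $w$ be a neighbour of $v$ in $H$ with $\rho(w)\ge i-1$, and put $j=k+1-i$. If $w$ is not old, or lies in $B_j$, then it is also counted in $H'$. Otherwise take its representative $w'\in B_{j+1}\setminus B_j$, for which $\rho'(w')=i-1$. If $v$ is old, then $\rho'(v)\ge i$ implies $v\in B_j$. If $v$ is not old, its edge to $w$ comes from a vertex of $B_0\subseteq B_j$. In both cases $w'$ is adjacent to $v$, and it contributes the same type as $w$. This proves the claim.

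By the claim, the value of $H'$ is contained in that of $H$. Every old vertex of rank $k$ has a representative in $B_1$, which keeps rank $k$. So the two values are equal. ∎

## 7. Conclusions and Future Work

A small minimal model does not imply that an image can be minimised on the fly in little memory. For 8-adjacency and fixed $k\ge17$, a single pass needs as much memory as the image itself, up to a constant factor. With any constant number of passes that is at least $2k+1$, the memory needed lies between $\Omega(N^{3/4}/\sqrt{\log N})$ and $O(N^{3/4})$. The storage used in [CGL+26] can thus be reduced by a polynomial factor for such images, but no method with $N^{o(1)}$ top-to-bottom passes can lower the exponent below $3/4$.

The factor $\sqrt{\log N}$ between the bounds remains open, as does the exact trade-off when the number of passes grows polynomially. The constant in Theorem 6.4, as proved here, grows very quickly with $k$. It would also be useful to treat three-dimensional images, and passes in alternating directions, to which our lower bounds do not apply.
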